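# Fixed Mini-batch Sequences Lose One Pass per Period: A Sharp Small-Step Law for Interpolating Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what stochastic gradient descent (SGD) loses when it cycles through $q$ stored orders of the data instead of sampling independently. For realizable least squares with batch size one and small step sizes, the best stored orders attain, in the worst case, exactly a $1-1/q$ fraction of the convergence rate of independent sampling. For fixed $q\ge2$ we construct such orders from the features alone, in deterministic polynomial time. The same orders serve every batch size. They lose only a constant factor at large step sizes, independent of the sample size and the dimension, and they match the usual SGD bound under uncorrelated label noise. Randomly drawn orders cannot do this: on some datasets, even the best of superpolynomially many draws is slower by a factor logarithmic in the sample size. As a corollary, every positive definite system has two fixed orders whose alternation gives Gauss–Seidel the rate of randomized coordinate descent, up to an absolute constant.

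## 1 INTRODUCTION

Convergence proofs for SGD usually draw fresh random examples at every step, while large training systems read data in the order in which it was stored. Wang et al. (2019) proposed to design this order. They partition the data hierarchically so that mini-batches, and groups of mini-batches, represent the whole dataset. In their experiments the resulting sequence often beats the best of many random ones. Their guarantees concern a submodular score, and they leave open how to optimize the sequence itself.

Two questions lie behind that work: (1) can sequences fixed before training converge as fast as independent sampling, and (2) can designed sequences provably beat the best of many random ones? We answer both for linear models.

Representativeness alone is not enough. Suppose the residuals vary slowly along the stored order. The model can then track them as it reads, show a small loss on every mini-batch, and learn almost nothing. With $q$ stored orders, we arrange that such tracking is worth at most one pass in every $q$. We also show that this one pass cannot be saved.

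Our contributions are as follows, for $n$ examples with features in the unit ball.

1. For fixed $q\ge2$, we construct $q$ orders that attain a $1-1/q-o(1)$ fraction of the independent-sampling rate at small step sizes, and a constant fraction at large ones (Theorem 1). This holds for every batch size and for interpolating linear models whose losses have curvature bounded above and below.
2. For least squares with uncorrelated label noise, the same orders match the usual SGD bound up to a constant (Theorem 2).
3. At batch size one, no sequence of period $qn$ improves on $1-1/q$ in the worst case. For step sizes in $[0,1]$, one order can lose a factor $\Omega(n)$, and $q$ random orders a factor $\Omega(\log n)$ (Theorem 4).

## 2 RELATED WORK

The benchmark rates for independent sampling are those of randomized Kaczmarz (Strohmer and Vershynin, 2009) and randomized coordinate descent (Leventhal and Lewis, 2010). Drawing a new permutation in every epoch is now known to be as good in the worst case, both for smooth convex SGD (Liu, 2026) and for coordinate descent (arXiv:2612.09654). GraB (Lu et al., 2022) improves on reshuffling by using gradients to reorder the data in every epoch. All these methods change the data layout during training.

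The closest positive result for a fixed order is that of Oswald and Zhou (2017). Following a suggestion of Kashin, they use the Kadison–Singer paving theorem to find one order that contracts the squared error by $1-\eta(2-\eta)\lambda/(1+C\eta\Lambda)^2$ per pass. Here $\eta$ is the step size, and $\lambda,\Lambda$ are the extreme nonzero eigenvalues of the Gram matrix. The best step size gives a rate of order $\lambda/\Lambda$. We obtain order $\lambda$, which is larger by a factor of up to $n$.

Sun and Ye (2021) showed that cyclic coordinate descent can be $n^2$ times slower than the randomized method, on an example where all orders are equivalent. They asked whether a deterministic variant can match the randomized rate. Xiao et al. (2019) showed that symmetric sweeps do not. Corollary 1 gives a positive answer in terms of the number of updates, after preprocessing that depends on the matrix. Our lower bounds use the example of Sun and Ye, which we analyze through a conservation law.

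Our main external tool is the solution of the Kadison–Singer problem (Marcus et al., 2015). We use the form due to Kyng et al. (2020), made algorithmic by Ezeunala and Jiang (2026). Applying it repeatedly to halve a frame is an established technique (Nitzan et al., 2016; Freeman and Speegle, 2019; Bownik, 2024). We apply it to a space of parameter trajectories, and extend it to control a triangular matrix at the same time.

## 3 FIXED SEQUENCES FOR LINEAR MODELS

Let $x_1,\dots,x_n\in\mathbb R^d$, with $\|x_i\|\le1$, be the rows of $X$, and let $A=X^\top X$. SGD moves only within the span of the $x_i$, so we assume this span is $\mathbb R^d$. Let $\lambda>0$ and $\Lambda\le n$ be the extreme eigenvalues of $A$, and write $\|w\|_A^2=w^\top Aw$.

A *pass* cuts a permutation into consecutive mini-batches $B$ of size $k$, the last possibly shorter, and applies

$$w\leftarrow w-\eta\sum_{i\in B}\ell_i'(\langle x_i,w\rangle)\,x_i .\tag{1}$$

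A *period* consists of one pass along each of $\pi_1,\dots,\pi_q$. We write $w_t$ for the parameter after $t$ periods.

We call the losses *$\alpha$-interpolating*, where $0<\alpha\le1$, if some $w^*$ satisfies $\ell_i'(\langle x_i,w^*\rangle)=0$ and

$$\alpha\le \ell_i'(\langle x_i,w^*\rangle+z)/z\le1\qquad\text{for all }i\text{ and all }z\ne0 .$$

Realizable least squares has $\alpha=1$. In that case, one independent step with $k=1$ multiplies $\mathbb E\|w-w^*\|^2$ by at most $1-(2-\eta)\eta\lambda/n$. It multiplies the mean error along the bottom eigenvector by exactly $1-\eta\lambda/n$. For small $\eta$, the benchmark contraction over $qn$ examples is therefore $\exp(-(1+O(\eta))\,q\eta\lambda)$.

**Theorem 1.** *Fix $q\ge2$ and $\delta\in(0,1)$. There is a constant $C=C(q,\delta)$ such that, for any features in the unit ball, there are permutations $\pi_1,\dots,\pi_q$ with the following property. Put $L_1=1$, and $L_k=C(1+k\Lambda/n)$ for $k\ge2$. For every batch size $k$, every $0<\eta\le1/L_k$, all $\alpha$-interpolating losses and every $w_0$,*

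$$\|w_t-w^*\|\le\exp\left(-\frac{(q-1-\delta)\,\eta\alpha\lambda}{1+C\eta L_k}\,t\right)\|w_0-w^*\| .\tag{2}$$

*The permutations depend only on $q$, $\delta$ and $XX^\top$. For fixed $q,\delta$ and rational input, they can be computed in deterministic polynomial time.*

The range of step sizes is that of independent sampling, up to a constant. Indeed, for unit vectors and squared loss, an independent mini-batch step is nonexpansive in mean square exactly when $\eta(1+(k-1)\Lambda/n)\le2$.

Next we allow noise. Let $F(w)=\|Xw-y\|^2/(2n)$, with minimizer $w^*$. The construction assigns a time stamp to each visit to an example (Section 5). Let $\bar w_t$ be the time average of the parameter over $t$ periods, with each term of (1) added at its stamp. For $k=1$ this is a fixed convex combination of the iterates.

**Theorem 2.** *Let $y=Xw^\circ+\text{noise}$, where the noise coordinates are uncorrelated, with mean zero and variance at most $\sigma^2$. With squared loss and the permutations of Theorem 1, for every $k$ and $0<\eta\le1/L_k$,*

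$$\mathbb E\,[F(\bar w_t)-F(w^*)]\le C'\left(\frac{\mathbb E\|w_0-w^*\|^2}{\eta\,qnt}+\eta\sigma^2\right),\qquad C'=C'(q,\delta).$$

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. Every positive definite matrix $Q$ with unit diagonal has two orders such that, for any system $Qv=b$, one Gauss–Seidel sweep along each multiplies $\|v-Q^{-1}b\|_Q$ by at most $\exp(-c\,\lambda_{\min}(Q))$.*

A unit diagonal can always be obtained by rescaling. The proofs are in the supplement, Sections D and E. The next two sections give the construction.

## 4 HIERARCHICAL SPECTRAL HALVING

We use the following theorem. There is an absolute constant $c_0$ such that any finitely many vectors $u_p$ admit signs with

$$\Big\|\sum_p\pm\, u_pu_p^\top\Big\|\le c_0\Big\|\sum_p\|u_p\|^2u_pu_p^\top\Big\|^{1/2}\tag{3}$$

(Kyng et al., 2020). For rational vectors, such signs can be found in deterministic polynomial time (Ezeunala and Jiang, 2026).

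Let a set $\Omega$ be divided into $n$ groups of size $N$, a power of two. We are given $f$ families of vectors $(v_\omega)_{\omega\in\Omega}$. Each lies in its own Hilbert space and comes with an $\Omega\times\Omega$ matrix $H$, possibly zero. Write $H_S$ for the principal submatrix on $S$. Algorithm 1 selects one element from each group.

> **Algorithm 1: Hierarchical Halving**
>
> Set $S:=\Omega$. For $m=N,N/2,\dots,2$:
>
> 1. For each $H$, take a singular value decomposition $H_S=P\Delta R^\top$. Form two more families, $y_\omega=\Delta^{1/2}P^\top e_\omega$ and $z_\omega=\Delta^{1/2}R^\top e_\omega$.
> 2. Pair the elements of $S$ within each group. For each pair $p$, concatenate the $6f$ vectors of its two elements and divide by $\sqrt{2m}$, obtaining $u_p$.
> 3. Choose signs satisfying (3). Keep the first element of a pair if its sign is $+$, and the second otherwise.
>
> Return $S$.

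**Lemma 1.** *Suppose each family and its matrix satisfy*

$$\|v_\omega\|^2\le\zeta\le1,\qquad\Big\|\sum_\Omega v_\omega v_\omega^\top\Big\|\le N,\qquad|H_{\omega\omega'}|\le|\langle v_\omega,v_{\omega'}\rangle|,\qquad\|H\|\le N .$$

*If $E:=144c_0f\zeta^{1/4}\le1$, then the output satisfies, for each family,*

$$\Big\|\sum_Sv_\omega v_\omega^\top-\frac1N\sum_\Omega v_\omega v_\omega^\top\Big\|\le E,\qquad\|H_S\|\le2 .$$

The proof is in Section A. We will take $H$ to be the triangular part of a Gram matrix. Bounding only the Gram matrix would cost a logarithm when passing to its triangular part.

## 5 CHOICE OF REPRESENTATIVENESS

Give example $i$ a time stamp $\tau_{i,a}\in[a-1,a)$ in pass $a$. The order $\pi_a$ sorts these stamps, breaking ties by $i$. We number the $qn$ visits of a period in order, and write $x_j,\tau_j$ for the feature and stamp of visit $j$.

A *path* is an absolutely continuous map $s:[0,q]\to\mathbb R^d$ with square-integrable derivative. Let $\bar s$ be its mean and $\tilde s=s-\bar s$. For $\theta>0$ define

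$$U(s)=\int\|s\|^2,\qquad V(s)=\int\|s\|_A^2,\qquad D(s)=\int\|s'\|_{A^{-1}}^2,$$

$$\|s\|_\theta^2=V(s)+\theta^{-2}D(s)+\theta^{-1}\|\bar s\|^2 .$$

We also use $U$ and $V$ for discontinuous functions. Let $\Phi s=(\langle x_j,s(\tau_j)\rangle)_j$, and let $\Phi_as=(\langle x_i,s(\tau_{i,a})\rangle)_{i\le n}$ be its part in pass $a$. If $s$ is the parameter error, then $V(s)$ measures the loss on the whole dataset over time. The loss actually observed is $\|\Phi s\|^2$.

Finally, define

$$(G_\theta)_{jl}=x_j^\top e^{-\theta A|\tau_j-\tau_l|}x_l ,$$

and let $\Gamma_\theta$ be its strictly lower triangular part. The matrix $G_\theta$ is positive semidefinite, because $e^{-\theta\mu|\tau|}$ has the positive Fourier transform $2\theta\mu/(\theta^2\mu^2+\nu^2)$ for each eigenvalue $\mu$ of $A$.

**Definition 1.** The stamps are *$(\gamma,\varepsilon)$-consistent* if:

- **(C1)** $\|\Phi s\|^2\ge V(s)-\gamma\|s\|_\varepsilon^2$ for every path $s$;
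- **(C2)** $\|\sum_a\Phi_as\|^2\le V(s)+\gamma\|s\|_\varepsilon^2$ for every path with $\bar s=0$;
- **(C3)** $\|\Gamma_\varepsilon\|\le\varepsilon^{-2}$;
- **(C4)** for every $k$, any $k$ consecutive visits of a pass span time at most $k/(\varepsilon n)$.

Condition (C1) is a spectral form of the order consistency of Wang et al. (2019). It asks that a direction with eigenvalue $\mu$ be represented on the time scale $1/(\varepsilon\mu)$. Condition (C2) prevents slow fluctuations in different passes from reinforcing one another.

> **Algorithm 2: Consistent Sequences**
>
> Let $M$ and $J$ be the least powers of two with $M\ge n$ and $J\ge\max(1,\varepsilon n)$. Group $i$ consists of the $N=M^q$ candidates $\omega=(i,t_1,\dots,t_q)$ with $t_a\in[a-1,a)\cap M^{-1}\mathbb Z$. Form the following $3q+1$ families, where $1\le a\le q$.
>
> 1. $\varphi^a_\omega$ represents the functional $s\mapsto\langle x_i,s(t_a)\rangle$ in the Hilbert space of paths with norm $\|\cdot\|_\varepsilon$.
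> 2. $\varphi^0_\omega=\sum_a\varphi^a_\omega$.
> 3. $\psi^a_\omega$ has Gram matrix $\varepsilon\,x_i^\top e^{-\varepsilon A|t_a-t_a'|}x_{i'}$. Its matrix $H^a$ keeps the entries with $(t_a,i)>(t_a',i')$ lexicographically and is zero elsewhere.
> 4. $\chi^a_\omega=\sqrt\varepsilon\,e_b\in\mathbb R^J$, where $t_a$ lies in the $b$-th of $J$ equal bins of $[a-1,a)$.
>
> The other matrices are zero. Divide all vectors by $2\sqrt q$ and all matrices by $4q$. Run Algorithm 1 and return the selected stamps.

**Theorem 3.** *For every $q$ and $\gamma>0$ there is $\varepsilon\in(0,1)$, depending only on $q$ and $\gamma$, for which Algorithm 2 returns $(\gamma,\varepsilon)$-consistent stamps. For fixed $q,\gamma$ and rational $XX^\top$, it can be implemented in deterministic polynomial time.*

The proof is in Section B. From now on, take $\gamma=\delta/(8q)$ and these stamps, and put $\kappa=(q-1-\delta)/q$. The letter $C$ denotes constants depending only on $q$ and $\delta$.

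SGD moves by jumps. A *trajectory* with jumps $g\in\mathbb R^{qn}$ and square-integrable drift $h$ is a function

$$u(\tau)=u_0+\sum_{\tau_j\le\tau}g_jx_j+\int_0^\tau h .$$

Its *observations* are taken just before each jump:

$$p_j=\Big\langle x_j,\;u_0+\sum_{l<j}g_lx_l+\int_0^{\tau_j}h\Big\rangle .$$

**Lemma 2.** *For every trajectory, with $R=\|g\|+(\int\|h\|_{A^{-1}}^2)^{1/2}$,*

$$\sqrt{\kappa\lambda U(u)}\le\|p\|+CR,\qquad\sqrt{V(u)}\le C(\|p\|+R).\tag{4}$$

The proof is in Section C. This lemma takes the place of unbiasedness. It bounds the true loss by the observed loss and the size of the updates, however the updates depend on the order.

## 6 COMPARISON WITH OTHER SEQUENCES

The *relative error* is the distance from the set of minimizers, divided by its initial value.

**Theorem 4.** *Let $0<\lambda\le1/2$ and $n\ge2$. Each statement below holds on a realizable least squares problem with $n$ unit vectors and least nonzero eigenvalue $\lambda$. The problem does not depend on the sequence, but the starting point may.*

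*(a) Let $k=1$, $q\ge1$ and $0<\eta\le1$. For every sequence of examples with period $qn$, whether or not it consists of permutations, the relative error after $t$ periods is at least*

$$(1-\eta\lambda)^{(q-1)t}-(1+4\lambda t)/\sqrt n .$$

*(b) Suppose one set of $m\le n/2$ examples is a union of consecutive mini-batches in every pass. For any step sizes with $0\le\eta|B|\le1$, possibly varying, the relative error stays at least $1/4$ for $\lfloor m/(8\lambda)\rfloor$ passes.*

*(c) Let $k=1$, fix $q$, and let $n$ be large. Draw $q$ independent uniform permutations and cycle through them. With probability at least $1-\exp(-n^{1/3})$, reducing the relative error below $1/4$ takes $\Omega(\log n/(q\lambda))$ passes, for all step sizes in $[0,1]$.*

The proof is in Section F.

Letting $n\to\infty$ and then $\eta\to0$ in (a) shows that $q-1$ in (2) cannot be increased. So for a fixed target accuracy and small steps, the best sequence of period $qn$ needs $q/(q-1)$ times as many steps as independent sampling, in the worst case.

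Part (b) applies to a single stored sequence, with $m$ about $n/2$. It also applies to depth-first traversals of a fixed partition hierarchy, with $m$ the size of a top-level block, even if the traversal changes in every epoch. On the same problem, Theorem 1 needs only $O(k/\lambda)$ passes.

By (c) and a union bound, even the best of $\exp(n^{1/4})$ random draws needs $\Omega(\log n/\lambda)$ passes with high probability, for fixed $q$. The designed orders need $O(1/\lambda)$.

## 7 CONCLUSION

For realizable least squares with small steps, fixing the sequence costs one pass per period in the worst case. Hierarchical halving attains this from the features alone. It also stays within a constant of independent sampling at large steps, where random stored orders can fail to.

The construction is polynomial but not practical. Its constants are large, and it costs more than solving one least squares problem, although its output can be reused for all labels, batch sizes and admissible step sizes. We leave open a fast construction, the sharp constant at large step sizes, losses whose curvature can vanish, and nonlinear models.

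# SUPPLEMENTARY MATERIAL

## A PROOF OF LEMMA 1

When $S$ has $m$ elements per group, define for each family

$$B_m=\frac1m\sum_Sv_\omega v_\omega^\top,\qquad h_m=\frac{\|H_S\|}m .$$

Initially $\|B_N\|,h_N\le1$. Suppose $\|B_m\|,h_m\le2$ for all families.

By the entrywise bound, row $\omega$ and column $\omega$ of $H_S$ have squared norm at most $m\,v_\omega^\top B_mv_\omega\le2m\zeta$. The vectors of Step 1 satisfy

$$H_{\omega\omega'}=\langle y_\omega,z_{\omega'}\rangle,\qquad\sum_Sy_\omega y_\omega^\top=\sum_Sz_\omega z_\omega^\top=\Delta .$$

By Jensen's inequality,

$$\|y_\omega\|^2=\big((H_SH_S^\top)^{1/2}\big)_{\omega\omega}\le\big((H_SH_S^\top)_{\omega\omega}\big)^{1/2}\le\sqrt{2m\zeta},$$

and likewise for $z_\omega$.

After division by $\sqrt{2m}$, each of the $3f$ families therefore has squared norms at most $\sqrt{\zeta/m}$, and its sum of outer products has norm at most one. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence

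$$\|u_p\|^2\le6f\sqrt{\zeta/m},\qquad\Big\|\sum_pu_pu_p^\top\Big\|\le6f .$$

By (3), the signed sum, and so each of its diagonal blocks, has norm at most $6c_0f(\zeta/m)^{1/4}$.

For any family, twice the sum of outer products over the kept elements, minus the sum over $S$, is the difference of two such blocks. Undoing the normalization and putting $E_m=24c_0f(\zeta/m)^{1/4}$, we get

$$\|B_{m/2}-B_m\|\le E_m,\qquad\frac2m\Big\|\sum_{\rm kept}y_\omega y_\omega^\top\Big\|\le h_m+E_m ,$$

and the same bound for $z$. The factorization of $H$ then gives $h_{m/2}\le h_m+E_m$.

Since $\sum_{m=2,4,\dots}m^{-1/4}<6$, the errors sum to at most $E\le1$. This maintains the induction hypothesis and proves both claims at $m=1$. ∎

## B PROOF OF THEOREM 3

**Point evaluations.** Let $f$ be the coordinate of $\tilde s$ along an eigenvector of $A$ with eigenvalue $\mu$. It has mean zero, so it vanishes somewhere, and

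$$f(\tau)^2\le2\int|ff'|\le2\Big(\mu\int f^2\Big)^{1/2}\Big(\mu^{-1}\int f'^2\Big)^{1/2}.$$

Sum over coordinates using Cauchy–Schwarz. Since $V(s)=q\|\bar s\|_A^2+V(\tilde s)$, we obtain, for every $\theta>0$,

$$\|\tilde s(\tau)\|^2\le2\sqrt{V(\tilde s)D(s)},\qquad\|s(\tau)\|^2\le2\theta\|s\|_\theta^2 .\tag{5}$$

**The grid.** Let $s^M(\tau)=s(\lfloor M\tau\rfloor/M)$. Cauchy–Schwarz on each cell, together with $A\preceq\Lambda^2A^{-1}$ and $\Lambda\le M$, gives

$$V(s-s^M)\le(\Lambda/M)^2D(s)\le\varepsilon^2\|s\|_\varepsilon^2,\qquad|V(s^M)-V(s)|\le3\varepsilon\|s\|_\varepsilon^2 .\tag{6}$$

In particular, $V(s^M)\le4\|s\|_\varepsilon^2$.

**The hypotheses of Lemma 1.** We examine the families before rescaling. Call $N^{-1}\sum_\Omega v_\omega v_\omega^\top$ the mean operator of a family.

*Family 1.* By (5), $\|\varphi^a_\omega\|^2\le2\varepsilon$. The mean operator has quadratic form $\int_{a-1}^a\|s^M\|_A^2$, so its norm is at most $4$.

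*Family 2.* Here $\|\varphi^0_\omega\|^2\le2q^2\varepsilon$. By Cauchy–Schwarz the quadratic form is at most $qV(s^M)$, so the norm is at most $4q$. Put $m_a=\int_{a-1}^as^M$. The coordinates of a uniform candidate are independent, so the form equals

$$V(s^M)+\sum_{a\ne b}m_a^\top Am_b\le V(s^M)+\Big\|\int_0^qs^M\Big\|_A^2 .\tag{7}$$

If $\bar s=0$, the last term is at most $qV(s-s^M)\le q\varepsilon^2\|s\|_\varepsilon^2$.

*Family 3.* Here $\|\psi^a_\omega\|^2\le\varepsilon$. First index the Gram matrix by pairs $(i,t_a)$. Its part with $t_a>t_a'$ is

$$\sum_{r\ge1}\varepsilon Xe^{-\varepsilon Ar/M}X^\top\otimes Z^r,$$

where $Z$ is the shift on the grid. Since $XA^{-1/2}$ is an isometry, diagonalizing $A$ bounds the norm of this part by

$$\max_\mu\ \varepsilon\mu\sum_{r\ge1}e^{-\varepsilon\mu r/M}\le M .$$

The part with $t_a=t_a'$ is block diagonal, with $n\times n$ blocks whose entries are at most $\varepsilon$ in absolute value. Both it and its triangular part have norm at most $\varepsilon n\le M$.

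Passing to candidates repeats every index $M^{q-1}$ times, which multiplies norms by $M^{q-1}$. So the mean operator has norm at most $3$, and $\|H^a\|\le2N$.

*Family 4.* The squared norms are $\varepsilon$, and the mean operator is $(\varepsilon n/J)I\preceq I$.

After rescaling, Lemma 1 applies with $\zeta=q\varepsilon$, once $\varepsilon$ is small in terms of $q$. In the original scale, each selected sum of outer products is within $O_q(\varepsilon^{1/4})$ of its mean operator, and $\|H^a_S\|\le8q$.

**Consistency.** Take $\varepsilon$ small in terms of $q$ and $\gamma$. Summing Family 1 over $a$ and using (6) gives (C1). Family 2, with (6) and (7), gives (C2).

The diagonal block of $\Gamma_\varepsilon$ for pass $a$ is $H^a_S/\varepsilon$. So the diagonal blocks of $G_\varepsilon$ have norm at most $1+16q/\varepsilon$, and positive semidefiniteness gives $\|G_\varepsilon\|=O_q(1/\varepsilon)$. Each off-diagonal block of $\Gamma_\varepsilon$ is zero or a block of $G_\varepsilon$. Hence $\|\Gamma_\varepsilon\|=O_q(1/\varepsilon)\le\varepsilon^{-2}$, which is (C3).

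If $J>1$, then $\varepsilon n/J>1/2$, so Family 4 forces every bin to contain a stamp. This also holds if $J=1$. Thus $k$ consecutive visits lie in at most $k$ consecutive bins, which gives (C4).

**Running time.** There are at most $n(2n)^q$ candidates and $O(q\log 2n)$ rounds. Only the Gram matrices of the families matter. For Families 1 and 2 these are given by the reproducing kernel of $\|\cdot\|_\varepsilon$. Expanding in cosines, this kernel is

$$(qA+\varepsilon^{-1}I)^{-1}+\frac2q\sum_{r\ge1}\cos\frac{\pi r\tau}q\cos\frac{\pi r\tau'}q\;A\Big(A^2+\Big(\frac{\pi r}{q\varepsilon}\Big)^2I\Big)^{-1}.$$

The tail after $r$ terms is $O(n/r)$. All Gram matrices can be computed from $XX^\top$, since $X\phi(A)X^\top=XX^\top\phi(XX^\top)$ for the functions $\phi$ involved.

The error allowed in each round is at least inverse polynomial in $n$. It therefore suffices to compute the exponentials, square roots and factorizations to inverse polynomial accuracy, and to sign rational approximations of the $u_p$. Doubling $c_0$ absorbs the rounding errors. ∎

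## C PROOF OF LEMMA 2

**Paths.** Let $s$ be a path. Write $r=X\bar s$, $Y=\sum_a\Phi_a\tilde s$, $\tilde V=V(\tilde s)$ and $D=D(s)$. Then

$$\|\Phi s\|^2=q\|r\|^2+2\langle r,Y\rangle+\|\Phi\tilde s\|^2\ge(q-1-\delta)\|r\|^2-\frac{\|Y\|^2}{1+\delta}+\|\Phi\tilde s\|^2 .$$

This is the step at which one pass is lost. Applying (C1) and (C2) to $\tilde s$, with $\delta/(1+\delta)\ge\delta/2$ and $2\gamma\le\delta/4$, gives

$$\|\Phi s\|^2\ge(q-1-\delta)\|\bar s\|_A^2+\frac\delta4\tilde V-\varepsilon^{-2}D .\tag{8}$$

We claim that

$$V(s)\le C(\|\Phi s\|^2+D),\qquad\kappa\lambda U(s)\le\|\Phi s\|^2+CD .\tag{9}$$

The first inequality is immediate from (8). For the second there are two cases.

If $\lambda\le1/\varepsilon$, then (5) gives

$$\kappa\lambda U(s)\le(q-1-\delta)\|\bar s\|_A^2+\frac{2q}\varepsilon\sqrt{\tilde VD}\le(q-1-\delta)\|\bar s\|_A^2+\frac\delta4\tilde V+CD,$$

and (8) applies.

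If $\lambda>1/\varepsilon$, then $\|\bar s\|^2/\varepsilon\le V(s)$. So (C1) gives $\|\Phi s\|^2\ge(1-2\gamma)V(s)-CD$. This suffices, because $1-2\gamma\ge\kappa$ and $V(s)\ge\lambda U(s)$.

**Smoothing a trajectory.** For $\theta>0$ put

$$v(\tau)=\sum_{\tau_j\le\tau}g_je^{-\theta A(\tau-\tau_j)}x_j,\qquad s=u-v .$$

The jumps cancel, so $s$ is a path, and

$$s'=h+\theta Av,\qquad\Phi s=p-\Gamma_\theta g,\qquad V(v)\le\frac{g^\top G_\theta g}{2\theta}.\tag{10}$$

The middle identity also holds when stamps coincide, since a visit contributes nothing to $s$ at its own stamp. The last bound follows by extending the integral to $[0,\infty)$ and using

$$\int_{\max(\tau_j,\tau_l)}^\infty Ae^{-\theta A(2\tau-\tau_j-\tau_l)}\,d\tau=\frac1{2\theta}e^{-\theta A|\tau_j-\tau_l|}.$$

Take $\theta=\varepsilon$. By (C3), $\|G_\varepsilon\|\le1+2\varepsilon^{-2}$. So (10) gives

$$\sqrt{V(v)}\le C\|g\|,\qquad\sqrt{D(s)}\le CR,\qquad\|\Phi s\|\le\|p\|+C\|g\| .$$

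Apply (9) to $s$. The triangle inequality for $\sqrt U$ and $\sqrt V$, with $\lambda U(v)\le V(v)$, now gives (4). ∎

## D PROOFS OF THEOREM 1 AND COROLLARY 1

**Mini-batches.** Let a mini-batch $B$ occupy the time interval $I$. Let $K_B$ be its Gram matrix and $T_B$ the strictly lower triangular part, so that $\|K_B\|\le1+2\|T_B\|$.

Take unit vectors $b,g$ supported on $B$, and form $v$ from $g$ as in Section C, with $\theta=\varepsilon$. Integrating the derivative of $e^{-\varepsilon A(\tau-\tau_l)}$ from $\tau_l$ to $\tau_j$ gives

$$b^\top T_Bg-b^\top\Gamma_\varepsilon g=\varepsilon\int_I\Big(\sum_{\tau_j>\tau}b_jx_j\Big)^\top Av(\tau)\,d\tau\le\varepsilon\sqrt{|I|\,\Lambda\,\|K_B\|\,V(v)} .$$

Hence $\|T_B\|\le C+C\sqrt{|I|\Lambda(1+2\|T_B\|)}$, which implies $\|T_B\|\le C(1+|I|\Lambda)$. By (C4), for a large enough constant in the definition of $L=L_k$,

$$1+4\|T_B\|\le L,\qquad2|I|\Lambda\le L .\tag{11}$$

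For $k=1$ we have $T_B=0$ and $|I|=0$, so $L=1$ suffices. The constants below do not depend on the choice of $L$.

**One period.** Let $\rho_j$ be the value of $\langle x_j,w-w^*\rangle$ at the start of the mini-batch containing visit $j$. That visit contributes $-\eta a_j\rho_jx_j$ to the update, for some $a_j\in[\alpha,1]$.

Fix $\vartheta\in(0,1]$, put $\beta=\vartheta^2\eta\alpha\lambda$, and define

$$u(\tau)=e^{\beta\tau}\Big(w_0-w^*-\eta\sum_{\tau_j\le\tau}a_j\rho_jx_j\Big),\qquad z_j=e^{\beta\tau_j}\rho_j .$$

This is a trajectory with jumps $g_j=-\eta a_jz_j$ and drift $h=\beta u$. Its observations are $p=z+Tg$, where $T$ is block diagonal with blocks $e^{\beta(\tau_j-\tau_l)}(T_B)_{jl}$.

By (11), $\beta|I|\le\Lambda|I|/L\le1/2$. Each block is thus $T_B$ conjugated by a diagonal matrix of condition number less than $2$, and $\|T\|\le(L-1)/2$.

Let $S=\eta\sum_ja_jz_j^2$ and $U=U(u)$. Then $\langle g,z\rangle=-S$ and $\|g\|^2\le\eta S$. Adding the changes in $\|u\|^2$ caused by the drift and the jumps,

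$$\|u(q)\|^2-\|u_0\|^2=2\beta U+2\langle g,p\rangle+\sum_jg_j^2\|x_j\|^2\le2\beta U-(2-\eta L)S .$$

Suppose the left side is positive. Then $U>0$, and $S<(1+\eta L)\beta U$ because $\eta L\le1$. It follows that

$$\|z\|\le\sqrt{\frac S{\eta\alpha}}<\vartheta(1+\eta L)\sqrt{\lambda U}.$$

We also have

$$\|g\|\le\eta\|z\|,\qquad\|p\|\le(1+\eta L)\|z\|,\qquad\int\|h\|_{A^{-1}}^2\le\frac{\beta^2U}\lambda\le\eta^2\vartheta^2\lambda U .$$

Substituting into the first inequality of (4), and using $\eta\le\eta L\le1$, yields $\sqrt\kappa<\vartheta(1+C_1\eta L)$ for a constant $C_1=C_1(q,\delta)$.

This is false for $\vartheta=\sqrt\kappa/(1+C_1\eta L)$. For that choice, therefore, $\|u(q)\|\le\|u_0\|$, that is,

$$\|w_1-w^*\|\le e^{-q\beta}\|w_0-w^*\|,\qquad q\beta=\frac{(q-1-\delta)\eta\alpha\lambda}{(1+C_1\eta L)^2}.$$

Since $(1+C_1\eta L)^2\le1+C\eta L$, iterating over periods proves (2). Theorem 3 gives the running time. ∎

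**Corollary 1.** Write $Q=XX^\top$ with $X$ square, and put $w=X^\top v$. The Gauss–Seidel update $v_i\leftarrow v_i-((Qv)_i-b_i)$ becomes

$$w\leftarrow w-(\langle x_i,w\rangle-b_i)x_i .$$

This is (1) with realizable squared loss and $k=\eta=1$. Moreover $\|w-w^*\|=\|v-Q^{-1}b\|_Q$ and $\lambda=\lambda_{\min}(Q)$. Apply Theorem 1 with $q=2$ and $\delta=1/2$. ∎

## E PROOF OF THEOREM 2

The residual $y-Xw^*$ is the projection of the noise onto $\ker X^\top$. Repeat it $q$ times to obtain a vector $\xi$ indexed by visits. Then

$$\sum_j\xi_jx_j=0,\qquad\mathbb E\,\xi\xi^\top\preceq q\sigma^2I .$$

Let $K$ and $T$ be block diagonal with blocks $K_B$ and $T_B$. By (11), both have norm at most $L\le1/\eta$. Comparing the Fourier transforms in Section 5 gives $G_\eta\preceq\max(\varepsilon/\eta,\eta/\varepsilon)\,G_\varepsilon$, so $\|G_\eta\|\le C/\eta$.

**The noise level.** Let $b$ represent the functional $s\mapsto\langle\xi,\Phi s\rangle$ in the norm $\|\cdot\|_\eta$. By (5), $b=\sum_j\xi_jb_j$ for fixed $b_j$ with $\|b_j\|_\eta^2\le2\eta$. Define $W\ge0$ by

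$$W^2=\|b\|_\eta^2+\eta\,\xi^\top(I+K+G_\eta)\xi+\eta^2\big(\|T\xi\|^2+\|T^\top\xi\|^2+\|\Gamma_\eta^\top\xi\|^2\big).$$

Both $K$ and $G_\eta$ have trace at most $qn$. Also,

$$\|T\|_F^2\le\|K\|\operatorname{tr}K\le qn/\eta,\qquad\|\Gamma_\eta\|_F^2\le\|G_\eta\|\operatorname{tr}G_\eta\le Cn/\eta .$$

So $W^2$ is a positive semidefinite quadratic form in $\xi$ with trace at most $C\eta n$, and

$$\mathbb EW^2\le C\eta\sigma^2n .\tag{12}$$

The quantity $W$ is the same in every period.

**One period.** Let $u$ be the error trajectory, which has no drift. Let $z_j$ be the value of $\langle x_j,w-w^*\rangle$ at the start of the mini-batch of visit $j$, and put $Z=\|z\|$. Then $g=-\eta(z-\xi)$ and $p=z+Tg$. Hence $\|g\|+\|p\|\le C(Z+W)$, and (4) gives

$$V(u)\le C(Z+W)^2 .\tag{13}$$

Now smooth $u=s+v$ as in (10), this time with $\theta=\eta$. Then

$$V(v)\le\eta\,(z^\top G_\eta z+\xi^\top G_\eta\xi)\le C(Z+W)^2,\qquad D(s)=\eta^2V(v).$$

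Together with (13), this gives $\|\tilde s\|_\eta\le C(Z+W)$.

Since $z=\Phi s+(\Gamma_\eta-T)g$ and $\sum_j\xi_jx_j=0$,

$$\langle\xi,z\rangle=\langle\xi,\Phi\tilde s\rangle-\eta\langle(\Gamma_\eta-T)^\top\xi,z\rangle+\eta\,\xi^\top(\Gamma_\eta-T)\xi .$$

The first term is at most $CW(Z+W)$, and the second is at most $2WZ$. The third equals $\frac\eta2\xi^\top(G_\eta-K)\xi\le W^2$, because $G_\eta$ and $K$ have the same diagonal. Therefore

$$\begin{aligned}\frac{\|u_0\|^2-\|u(q)\|^2}\eta&=2Z^2-2\langle\xi,z\rangle-\eta(z-\xi)^\top K(z-\xi)\\&\ge2Z^2-CW(Z+W)-(Z+W)^2\\&\ge\tfrac12Z^2-CW^2 .\end{aligned}$$

**Summing over periods.** The left side telescopes. With (13), the sum of $V(u)$ over $t$ periods is at most $C(\|w_0-w^*\|^2/\eta+tW^2)$. By Jensen's inequality, $F(\bar w_t)-F(w^*)=\|\bar w_t-w^*\|_A^2/(2n)$ is at most this sum divided by $2qnt$. Take expectations and apply (12). ∎

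## F PROOF OF THEOREM 4

Take squared loss, zero labels, and the *star*

$$x_i=\sqrt{1-\lambda}\,e_0+\sqrt\lambda\,e_i\in\mathbb R^{n+1}.$$

Its Gram matrix is $\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top$, with least eigenvalue $\lambda$. Put $a=\sqrt{1-\lambda}\,\langle w,e_0\rangle$ and $b_i=-\sqrt\lambda\,\langle w,e_i\rangle$. The update (1) becomes the simultaneous update

$$a\leftarrow a-\eta(1-\lambda)\sum_{i\in B}(a-b_i),\qquad b_i\leftarrow b_i+\eta\lambda(a-b_i)\quad(i\in B).$$

It conserves $a/(1-\lambda)+\sum_ib_i/\lambda$. When $\eta|B|\le1$, each new value is a convex combination of old values.

Choose a set $S$ of $m$ examples, and start from $a=0$ and $b=\mathbf 1_S$. All values then stay in $[0,1]$. The squared distance from the set of minimizers is

$$\min_c\ \frac{(a-c)^2}{1-\lambda}+\sum_i\frac{(b_i-c)^2}\lambda .$$

Initially it is at most $m/\lambda$. By conservation, the minimizing $c$ is constant in time and at most $m/n$. Let $\bar b$ be the mean of the $b_i$ over $S$. Keeping only the terms in $S$ and applying Cauchy–Schwarz,

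$$\text{relative error}\ge\bar b-m/n .\tag{14}$$

We use three facts.

- A run of consecutive mini-batches contained in $S$ lowers $\bar b$ by at most $\lambda/((1-\lambda)m)\le2\lambda/m$, by conservation.
- A mini-batch disjoint from $S$ does not change $\bar b$.
- A visit to $i$ leaves $b_i$ at least $1-\eta\lambda$ times its old value, since $a\ge0$.

**(a)** If some example occurs at most $q-1$ times per period, let $S$ consist of that example. The third fact and (14) give the claim.

Otherwise every example occurs exactly $q$ times. Let $S$ be the first $m=\lfloor\sqrt n\rfloor$ distinct examples of the period. Each period begins with a run inside $S$ that visits all of them, after which each is visited at most $q-1$ more times. So after a period, the mean is at least $(1-\eta\lambda)^{q-1}\bar b-2\lambda/m$. Iterate, and use (14) with $\sqrt n/2\le m\le\sqrt n$.

**(b)** Let $S$ be the given set. During the first $P$ passes, $\bar b\ge1-2\lambda P/m$. By (14), the relative error is at least $1/2-2\lambda P/m$, which is at least $1/4$ for $P\le m/(8\lambda)$.

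**(c)** Let $m=\lfloor\log_2n/(4q)\rfloor$. Take $\lfloor n/(2m)\rfloor$ stars of $2m$ examples each, in mutually orthogonal subspaces. Complete the dataset with orthonormal vectors orthogonal to all the stars. Updates in different stars do not interact.

Call a star *aligned* if its first $m$ examples form the same set in all $q$ orders. This has probability

$$\binom{2m}m^{-(q-1)}\ge2^{-2mq}\ge n^{-1/2}.$$

The relative orders of disjoint sets under a uniform permutation are independent. So for large $n$, the probability that no star is aligned is at most

$$\exp\big(-\lfloor n/(2m)\rfloor/\sqrt n\big)\le\exp(-n^{1/3}).$$

Start in the subspace of an aligned star and apply (b) to it. The relative error stays at least $1/4$ for $\lfloor m/(8\lambda)\rfloor=\Omega(\log n/(q\lambda))$ passes. ∎
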